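\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}

\title{A Sharp Momentum Threshold for the Lyapunov Covariance Correction of Stochastic Gradient MCMC in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics with a fixed step size overstates posterior variance. Baek, Agazzi, Medeiros and Berchuck repair this after the run by solving a Lyapunov equation for the Hessian. The inputs are the covariance of the samples and the covariance of the gradient noise. They suggest extending the method to samplers with momentum, and we determine how far this can go. We treat Gaussian posteriors with additive gradient noise, Hessian spectrum in $[m,L]$ and step size $\epsilon\le 1/L$. For momentum $\mu\in(0,1)$ and dimension $d\ge2$, the two inputs always identify the Hessian among those of trace at most $\tau$ if and only if
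\[
\epsilon\tau\le\frac{(1-\mu)^2(1+\mu)}{1-\mu+\mu^2}.
\]
When $L\ge10m$, every tuning that identifies all Hessians with spectrum in $[m,L]$ forfeits the acceleration offered by momentum. At an accelerated tuning and for $d\ge3$, there are linear mixed models with identical inputs in which a posterior variance takes every value between $1/(L-4m)$ and $1/m$. This remains so after $\lfloor(d-3)/6\rfloor$ further exact gradient evaluations. For any fixed positive momentum and $L\ge2m$, a comparable loss occurs at every step size once $d$ is of order $1/(\epsilon L)$, and this order is optimal. Without momentum there is no such loss in any dimension. The lower bounds concern corrections that ignore the time order of the samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient Markov chain Monte Carlo makes Bayesian inference feasible for generalized linear mixed models (GLMMs) with very many groups, because each iteration reads only a few of them. The price is accuracy. With a fixed step size, stochastic gradient Langevin dynamics (SGLD) \cite{welling} has a stationary covariance that can be far larger than that of the posterior \cite{brosse}. In a GLMM the group gradients are themselves Monte Carlo estimates, which adds to the inflation.

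Baek, Agazzi, Medeiros and Berchuck \cite{baek} remove the inflation after sampling. Near the posterior mode, the stationary covariance $\Sigma$, the noise matrix $\Gamma$ and the Hessian $A$ of the negative log-posterior approximately satisfy
\begin{equation}\label{e:lyap}
A\Sigma+\Sigma A=2\Gamma .
\end{equation}
The samples supply $\Sigma$, one pass over the data supplies $\Gamma$, and \eqref{e:lyap} then has exactly one solution $A$. The samples are rescaled to have covariance $A^{-1}$. The authors name momentum and high-dimensional models among the extensions that remain to be studied. Momentum is attractive because it can reduce the relaxation time from the condition number of $A$ to its square root. In this paper, we show that the correction survives momentum only up to an explicit threshold, and that acceleration lies beyond it.

\medskip
\noindent{\bf Stationary Covariance with Momentum.} The forward problem, computing $\Sigma$ from $A$ and $\Gamma$, is well understood. For the heavy ball method \cite{polyak} and its sampling version, stochastic gradient Hamiltonian Monte Carlo (SGHMC) \cite{chen}, it has been treated in continuous time \cite{mandt} and in discrete time \cite{gitman,liu}. In particular, the exact equation in our Lemma \ref{lem:eq} is, up to notation, that of Liu, Ziyin and Ueda \cite{liu}. A post-hoc correction has to solve the inverse problem. The correction of \cite{baek} has since been carried over to mirror Langevin dynamics \cite{mirror} and to GLMMs with neural encoders \cite{zhao}, where the equation is still linear in $A$. With momentum it is quadratic in $A$, and we know of no earlier study of when its solution is unique.

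\medskip
\noindent{\bf Identifiability and Lower Bounds.} Recovering a drift matrix from a stationary covariance is the subject of continuous Lyapunov models \cite{varando,dettling}. There the drift is not symmetric, so without sparsity the unknowns outnumber the equations. Here the unknown is symmetric and the two counts agree. Existing lower bounds for stochastic gradient methods limit the cost of sampling \cite{chatterji,johndrow} or the accuracy of covariance estimates from a finite trajectory \cite{belomestny}. The obstruction studied here is of a different kind, since it is present when $\Sigma$ and $\Gamma$ are known exactly.

\medskip
We work with a Gaussian posterior and additive gradient noise. This is the linearized model from which \eqref{e:lyap} is derived, and it is exact for balanced linear mixed models with known variance components. In this model, and for step sizes at most the inverse of the largest curvature, we obtain three results:
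(i) a necessary and sufficient condition for identifiability under a trace bound (Theorem \ref{thm:trace});
(ii) examples in which a posterior variance stays undetermined after a number of extra passes proportional to the dimension, which rule out acceleration (Theorem \ref{thm:loss} and Corollary \ref{cor:acc}); and
(iii) a proof that with any positive momentum, no step size guarantees identifiability in all dimensions, with matching orders for the critical dimension and for the logarithm of the critical condition number of $\Sigma$ (Theorem \ref{thm:dim}).

\section{Background on Momentum Samplers and Mixed Models}

The posterior of the parameter $\Omega\in\mathbb R^d$ is proportional to $e^{-f}$, where $f=\sum_{i=1}^nf_i$ and $f_i$ is the negative marginal log-likelihood of group $i$. We take a flat prior and place the mode at the origin. We write $\hat g_i$ for an unbiased Monte Carlo estimate of $\nabla f_i$.

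For square matrices, $\{X,Y\}=XY+YX$ and $[X,Y]=XY-YX$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. For $\Sigma\succ0$, $s_{\min}(\Sigma)$ is the smallest eigenvalue and $\cond(\Sigma)=\|\Sigma\|/s_{\min}(\Sigma)$.

\subsection{Stochastic gradient Hamiltonian Monte Carlo}

Given a step size $\epsilon>0$ and a momentum $\mu\in[0,1)$, the sampler is
\begin{equation}\label{e:sghmc}
\Omega_{t+1}=\Omega_t+\mu(\Omega_t-\Omega_{t-1})-\frac{\epsilon n}{S}\sum_{i\in\mathcal S_t}\hat g_i(\Omega_t)+\sqrt{2\epsilon(1-\mu)}\,\eta_t .\tag{SGHMC}
\end{equation}
The minibatch $\mathcal S_t$ consists of $S$ indices drawn with replacement, each with a fresh Monte Carlo estimate, and the $\eta_t$ are independent standard normal vectors. The case $\mu=0$ is SGLD. The following two assumptions are in force throughout.

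\begin{assumption}\label{a:lin}
The stochastic gradient is $\frac nS\sum_{i\in\mathcal S_t}\hat g_i(\Omega_t)=A\Omega_t+\xi_t$. The $\xi_t$ are independent and identically distributed, independent of the $\eta_t$, and have mean zero and covariance $n^2\Psi/S$.
\end{assumption}

\begin{assumption}\label{a:step}
The Hessian $A$ belongs to $\cH=\{A=A^\top: mI\preceq A\preceq LI\}$, where $0<m<L$ and $\epsilon L\le1$.
\end{assumption}

The posterior is then $\mathcal N(0,A^{-1})$. The total noise added in one step has covariance $2\epsilon(1-\mu)\Gamma$, where
\begin{equation}\label{e:gamma}
\Gamma=I+\frac{\epsilon n^2}{2S(1-\mu)}\Psi .
\end{equation}
At $\mu=0$ this is the noise matrix of \cite{baek}.

\subsection{Linear mixed model}

Consider the model
\begin{equation}\label{e:lmm}
Y_i=X(\Omega+\gamma_i)+e_i,\qquad \gamma_i\sim\mathcal N(0,\Lambda),\qquad e_i\sim\mathcal N(0,I),
\end{equation}
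with an invertible $d\times d$ design $X$ and a fixed random effects covariance $\Lambda$. As in \cite{baek}, the gradient is estimated through Fisher's identity from $R$ independent draws $\gamma_{ir}$ of $\gamma_i$ given $(Y_i,\Omega)$:
\[
\hat g_i(\Omega)=\frac1R\sum_{r=1}^RX^\top\big(X(\Omega+\gamma_{ir})-Y_i\big).
\]
The Monte Carlo step frees $\Psi$ from the information equality. Consequently, all our examples occur in mixed models, and they do not require misspecification.

\begin{lemma}\label{lem:lmm}
Let $n>d$, $R,S\ge1$, $A\succ0$ and $\Psi\succ A/n$. There are a model \eqref{e:lmm} and a dataset for which Assumption \ref{a:lin} holds with these $A$ and $\Psi$. One can also arrange either one of the following.
\begin{enumerate}
\item[(i)] The empirical mean and covariance of the data equal their model values at $\Omega=0$.
\item[(ii)] At every point $y$, the estimates $\hat g_1(y),\dots,\hat g_n(y)$ are independent $\mathcal N(Ay/n,\Psi)$.
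\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=X^\top X$, $V=I+X\Lambda X^\top$ and $H=X^\top V^{-1}X=(G^{-1}+\Lambda)^{-1}$. Then $\nabla f_i(y)=Hy-X^\top V^{-1}Y_i$. The error $\hat g_i(y)-\nabla f_i(y)$ is centered Gaussian, and by the Woodbury identity its covariance is
\[
G(G+\Lambda^{-1})^{-1}G/R=(G-H)/R .
\]
Any $G\succ H\succ0$ can be obtained, by taking $X=G^{1/2}$ and $\Lambda=H^{-1}-G^{-1}$. Set $H=A/n$. For (i), take $G=H+R(\Psi-H)$ and data with empirical mean $0$ and empirical covariance $V$. Subsampling then contributes covariance $H$, and the Monte Carlo step contributes $\Psi-H$. For (ii), take $G=H+R\Psi$ and $Y_i=0$ for all $i$.
\end{proof}

In \eqref{e:lmm} the Hessian is of course available in closed form. The model serves as a test case for corrections that, like the one in \cite{baek}, see the likelihood only through its estimated gradients.

\section{The Correction Equation with Momentum}\label{sec:eq}

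The tuning parameters enter through three numbers,
\begin{equation}\label{e:const}
\theta=\frac{\epsilon}{1+\mu},\qquad
\kappa=\frac{\epsilon\mu}{(1-\mu)^2(1+\mu)},\qquad
\lambda=\kappa+\theta=\frac{\epsilon(1-\mu+\mu^2)}{(1-\mu)^2(1+\mu)} .
\end{equation}
Assumption \ref{a:step} gives $\theta L\le1$. For symmetric $A$ and $\Sigma$, define
\begin{equation}\label{e:Phi}
\Phi_\Sigma(A)=\{A,\Sigma\}+\kappa[A,[A,\Sigma]]-\theta A\Sigma A
=\{A+\kappa A^2,\Sigma\}-(\lambda+\kappa)A\Sigma A .
\end{equation}

\begin{lemma}\label{lem:eq}
For any $A\in\cH$ and any noise matrix $\Gamma\succ0$, the stationary covariance $\Sigma$ of $\Omega_t$ is positive definite and is the unique solution of
\begin{equation}\label{e:main}
\Phi_\Sigma(A)=2\Gamma .
\end{equation}
Moreover, in stationarity,
\begin{equation}\label{e:incr}
\theta\{A,\Sigma\}=\Cov(\Omega_{t+1}-\Omega_t)\succeq0 .
\end{equation}
\end{lemma}

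\begin{proof}
With $F=(1+\mu)I-\epsilon A$, the chain is $\Omega_{t+1}=F\Omega_t-\mu\Omega_{t-1}+\text{noise}$. For each eigenvalue $a$ of $A$ we have $0<\epsilon a<2(1+\mu)$, so the roots of $z^2-(1+\mu-\epsilon a)z+\mu$ lie in the open unit disc. Hence there is a unique stationary law, and $\Sigma\succeq2\epsilon(1-\mu)\Gamma\succ0$.

The lag-one covariance $C=\mathbb E[\Omega_{t+1}\Omega_t^\top]$ satisfies $C+\mu C^\top=F\Sigma$. Therefore $(1-\mu^2)C=F\Sigma-\mu\Sigma F$ and $C+C^\top=2\Sigma-\theta\{A,\Sigma\}$, which is \eqref{e:incr}. Next,
\begin{align*}
2\epsilon(1-\mu)\Gamma&=(1-\mu^2)\Sigma-F\Sigma F+\mu(FC+C^\top F)\\
&=(1-\mu^2)\Sigma-\frac{1-\mu}{1+\mu}F\Sigma F+\frac{\mu}{1-\mu^2}[F,[F,\Sigma]] .
\end{align*}
Substituting $F$ and dividing by $\epsilon(1-\mu)$ gives \eqref{e:main}. In an eigenbasis of $A$, the map $\Sigma\mapsto\Phi_\Sigma(A)$ multiplies entry $(i,j)$ by $a_i+a_j+\kappa(a_i-a_j)^2-\theta a_ia_j>0$, so it is invertible.
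\end{proof}

A correction in the manner of \cite{baek} must solve \eqref{e:main} for $A$. Let
\[
\cH(\Sigma,\Gamma)=\{A\in\cH:\Phi_\Sigma(A)=2\Gamma\}
\]
be the set of Hessians consistent with its inputs. We call the correction \emph{well posed} on a class of Hessians if, for all $\Sigma,\Gamma\succ0$, equation \eqref{e:main} has at most one solution in the class.

Without momentum, the correction is well posed on $\cH$ in every dimension. Indeed, at $\mu=0$ equation \eqref{e:main} says that the positive semidefinite matrix $\Sigma^{1/2}(I-\epsilon A)\Sigma^{1/2}$ is a square root of $\Sigma^{1/2}(\Sigma-2\epsilon\Gamma)\Sigma^{1/2}$, and such a root is unique. From now on we take $\mu\in(0,1)$.

One might hope to settle any ambiguity with a few more passes over the data. We allow each such pass to return the exact gradient $Ay$ at a point $y$ of the user's choice.

\begin{definition}\label{d:und}
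A pair $\Sigma,\Gamma\succ0$ \emph{leaves the interval $\mathcal I$ undetermined after $k$ passes} if some $A\in\cH(\Sigma,\Gamma)$ has the following property. For all $y_1,\dots,y_k\in\mathbb R^d$ there is a unit vector $e$ such that
\[
\mathcal I\subseteq\big\{e^\top (A')^{-1}e:\ A'\in\cH(\Sigma,\Gamma),\ A'y_l=Ay_l\text{ for }l=1,\dots,k\big\}.
\]
\end{definition}

In words, every value in $\mathcal I$ remains possible for the posterior variance of $e^\top\Omega$. The points are arbitrary, so they may be chosen adaptively. Before any sampling, that variance is known to lie in $[1/L,1/m]$.

\begin{remark}
The set $\cH(\Sigma,\Gamma)$ is unchanged when $\Sigma$ and $\Gamma$ are multiplied by the same positive constant. For a large constant, \eqref{e:gamma} holds with $\Psi\succ(L/n)I$, and Lemma \ref{lem:lmm} realizes every member of the set by a linear mixed model. In case (ii) of that lemma the chain is Gaussian. The competing models then have the same stationary law for $\Omega_t$, and the $n$ gradient estimates at the mode and at each $y_l$ have the same law as well. No function of independent stationary draws and these estimates can tell the models apart.
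\end{remark}

\section{Theoretical Results}\label{sec:theory}

We first locate the threshold for uniqueness. We then measure what is lost beyond it, and finally examine the role of the dimension.

\subsection{The threshold}

\begin{proposition}\label{p:stab}
Let $A,A'\in\cH$ give the same stationary covariance $\Sigma$ under noise matrices $\Gamma,\Gamma'\succ0$, and put
\[
\tau_0=\min\Big\{\tfrac12\tr(A+A'),\ L\big(2+\log_2\cond(\Sigma)\big)\Big\}.
\]
Then
\[
(1-\lambda\tau_0+\kappa m)\,\|(A-A')\Sigma^{1/2}\|_F\le\|(\Gamma-\Gamma')\Sigma^{-1/2}\|_F .
\]
In particular, if $\lambda\tau_0\le1$ and $\Gamma=\Gamma'$, then $A=A'$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{theorem}\label{thm:trace}
Let $d\ge2$, $\mu\in(0,1)$ and $\tau>0$. The correction is well posed on the class $\{A\succ0:\ \epsilon\|A\|\le1,\ \tr A\le\tau\}$ if and only if $\lambda\tau\le1$.
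\end{theorem}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{remark}
For $\mu=0.9$ the condition is $\epsilon\tau\le19/910\approx0.021$. In the regime of \cite{baek}, where $\epsilon=S/n^{1+\delta}$ and $\tr A$ is of order $n$, the threshold is reached when $1-\mu$ is of order $n^{-\delta/2}$. The failure is not confined to exceptional inputs: Appendix \ref{app:B} shows that for $d=2$ and $\lambda\tau>1$ there are at least two solutions on an open set of pairs $(\Sigma,\Gamma)$.
\end{remark}

\subsection{Loss of the posterior variance}

\begin{theorem}\label{thm:loss}
Let $\mu\in(0,1)$, and suppose that $b_*:=(\lambda L-1)/\kappa$ exceeds $m$. Let $m<m'<b_*$, $k\ge0$ and $d\ge6k+3$. Then some pair $(\Sigma,\Gamma)$ leaves $[1/m',1/m]$ undetermined after $k$ passes.
\end{theorem}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

The mean of \eqref{e:sghmc} obeys a linear recursion. We call the spectral radius of that recursion the \emph{convergence factor}.

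\begin{corollary}\label{cor:acc}
Let $L\ge10m$.
\begin{enumerate}
\item[(i)] If $d\ge2$ and the correction is well posed on $\cH$, then the convergence factor is at least $1-3m/L$ for every $A\in\cH$ with smallest eigenvalue $m$.
\item[(ii)] For $\epsilon=1/L$ and $\mu=(1-\sqrt{m/L})^2$, the convergence factor is $1-\sqrt{m/L}$ for every $A\in\cH$. At this tuning, if $d\ge6k+3$, some pair leaves $[1/(L-4m),1/m]$ undetermined after $k$ passes.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{remark}
SGLD with $\epsilon=1/L$ already has convergence factor $1-m/L$. By (i), momentum that keeps the correction well posed can therefore improve the rate only by a constant factor. By (ii), the inputs of an accelerated sampler can leave open almost the whole initial range $[1/L,1/m]$. The number of passes needed to close it is then of order $d$, and $d$ passes at the coordinate vectors would give $A$ without using $\Sigma$ or $\Gamma$ at all.
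\end{remark}

\subsection{The effect of dimension}

The examples behind Theorems \ref{thm:trace} and \ref{thm:loss} have an eigenvalue larger than $1/\lambda$. This suggests that a small value of $\lambda L$ might be enough for well-posedness in every dimension, as it is without momentum. The next theorem shows that it is not. Many small eigenvalues can together have the effect of one large eigenvalue.

\begin{theorem}\label{thm:dim}
For every $\mu_0\in(0,1)$ there is a constant $C_0$ with the following property. Let $\mu\in[\mu_0,1)$, $k\ge0$,
\[
N=\Big\lceil C_0\max\Big\{1,\frac1{\lambda(L-m)}\Big\}\Big\rceil,\qquad d\ge(2k+1)(N+2).
\]
Then some pair $(\Sigma,\Gamma)$ with $\cond(\Sigma)\le8^N$ leaves $[2/(m+L),1/m]$ undetermined after $k$ passes.
\end{theorem}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\begin{remark}
Proposition \ref{p:stab} and Theorem \ref{thm:dim} match up to a constant. Suppose that $\mu\ge\mu_0$, $L\ge2m$ and $\lambda L\le1$. Consider inputs with $\cond(\Sigma)\le\chi$, and set
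\[
\Xi=\lambda L\min\{d,\ 2+\log_2\chi\}.
\]
If $\Xi\le1$, the Hessian is always determined. If $\Xi$ exceeds a constant depending only on $\mu_0$, a posterior variance can be undetermined by a factor of more than $L/(2m)$. For fixed $\mu$, the critical dimension is thus of order $1/(\epsilon L)$. The exponentially large condition number in Theorem \ref{thm:dim} cannot be avoided.
\end{remark}

\section{Illustration}

The following example is a direct evaluation of \eqref{e:main}. It shows that the ambiguity occurs at a common value of the momentum, with a nearly spherical $\Sigma$. Take $\mu=0.9$ and $\epsilon=0.019$, so that $\theta=0.01$, $\kappa=0.9$ and $\lambda=0.91$. With $x=\sqrt{574/13}$, let
\[
A=\begin{pmatrix}20&x&0\\x&10&0\\0&0&1\end{pmatrix},\qquad
A'=\begin{pmatrix}20&0&x\\0&1&0\\x&0&10\end{pmatrix},\qquad
\Sigma=\diag(9.9,\,8.2,\,8.2).
\]
Both Hessians have eigenvalues close to $1$, $6.68$ and $23.32$, so $\epsilon\|A\|\approx0.44$. Both satisfy \eqref{e:main} with the same matrix $\Gamma\approx\diag(243.9,\,8.159,\,8.159)$, as does every rotation of them in the last two coordinates.

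The posterior variance of the second coordinate is about $0.128$ under $A$ and equals $1$ under $A'$. The correct credible intervals differ in width by a factor of about $2.8$, yet any correction based on $(\Sigma,\Gamma)$ reports the same interval for both.

\section{Discussion}

In the Gaussian model with $\epsilon L\le1$, the correction of \cite{baek} extends to momentum samplers as long as $\lambda\tr A\le1$, provided that \eqref{e:lyap} is replaced by \eqref{e:main} and the solution is sought in that class. The constant cannot be improved, the trace cannot be replaced by any fixed multiple of the largest eigenvalue, and the tunings that are safe on all of $\cH$ give no acceleration.

The lower bounds apply to corrections that treat the output as an unordered sample, and they indicate what else should be recorded. By \eqref{e:incr}, the covariance of consecutive increments gives a linear Lyapunov equation for $A$ at every value of $\mu$. That identity is a Yule--Walker relation, closely related to the fluctuation--dissipation relations of Yaida \cite{yaida}. Without momentum the increments are not needed. Beyond the threshold they carry information that order $d$ passes may be needed to replace, so an implementation should accumulate their covariance before thinning the chain.

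Two limitations should be noted. The positive results assume an exactly Gaussian posterior, and we have not bounded the linearization error for a non-Gaussian GLMM. Also, the constant $C_0$ produced by our proof is very large, and its best value is open.

\appendix

\section{Proof of Proposition \ref{p:stab}}\label{app:A}

Let $M=(A+A')/2$ and $U=\frac12\Sigma^{-1/2}\{M,\Sigma\}\Sigma^{-1/2}$. We first show that $\|U\|\le\tau_0$. By \eqref{e:incr}, applied to $A$ and to $A'$, we have $U\succeq0$. Hence $\|U\|\le\tr U=\tr M$.

For the second bound, put $s=s_{\min}(\Sigma)$ and let $\Pi_j$ be the spectral projection of $\Sigma$ for the interval $[4^js,4^{j+1}s)$. At most $1+\frac12\log_2\cond(\Sigma)$ of these projections are nonzero. The matrix $\Pi_jU\Pi_j$ is the symmetric part of $\Sigma^{-1/2}\Pi_jM\Pi_j\Sigma^{1/2}$, so its norm is at most $2L$. Therefore
\[
\|U\|=\Big\|\sum_jU^{1/2}\Pi_jU^{1/2}\Big\|\le\sum_j\|\Pi_jU\Pi_j\|\le L\big(2+\log_2\cond(\Sigma)\big).
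\]
We conclude that $\{M,\Sigma\}\preceq2\tau_0\Sigma$.

Now let $\Delta=A-A'$. By \eqref{e:Phi} and \eqref{e:main},
\[
2(\Gamma-\Gamma')=\big\{\Delta+\kappa\{\Delta,M\},\Sigma\big\}-(\lambda+\kappa)(\Delta\Sigma M+M\Sigma\Delta).
\]
Multiply by $\Delta$ and take traces. Since $\tr(\{\Delta,M\}\{\Delta,\Sigma\})=2\tr(\Delta M\Delta\Sigma)+\tr(\Delta^2\{M,\Sigma\})$, we obtain
\begin{align*}
2\tr\big(\Delta(\Gamma-\Gamma')\big)&=2\tr(\Delta^2\Sigma)-\lambda\tr(\Delta^2\{M,\Sigma\})+2\kappa\tr(\Delta M\Delta\Sigma)\\
&\ge2(1-\lambda\tau_0+\kappa m)\|\Delta\Sigma^{1/2}\|_F^2 .
\end{align*}
By the Cauchy--Schwarz inequality, the left side is at most $2\|\Delta\Sigma^{1/2}\|_F\|(\Gamma-\Gamma')\Sigma^{-1/2}\|_F$. \qed

\section{The Block Construction and Its Consequences}\label{app:B}

The plan is to find $\Sigma$ and $\Gamma$ that are invariant under a group of rotations while $A$ is not. Write $h(a)=2a-\theta a^2$, so that $\Phi_\sigma(a)=\sigma h(a)$ for scalars. On $[0,L]$ the function $h$ is strictly increasing and $2$-Lipschitz, and $h(a)\ge a$.

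\begin{lemma}\label{lem:block}
Let $M$ and $\Sigma_0\succ0$ be symmetric $N\times N$ matrices, let $m<m'<b$ and let $0<\rho\le1/2$. Put $\sigma=\rho\,s_{\min}(\Sigma_0)$, $r=\sqrt{2\rho(b-m)/\lambda}$ and
\[
K=(\Sigma_0+\sigma I)\big((1+\kappa b)I+\kappa M\big)-(\lambda+\kappa)(M\Sigma_0+\sigma bI).
\]
Suppose that
\begin{enumerate}
\item[(B1)] $\det K=0$;
\item[(B2)] $\Phi_{\Sigma_0}(M)\succ6\rho(b-m)\Sigma_0$;
\item[(B3)] $b$ and the eigenvalues of $M$ lie in $[m'+r,L-r]$.
\end{enumerate}
Then there is $x\ne0$ such that the matrices
\[
A_\pm=\begin{pmatrix}M&\pm x\\ \pm x^\top&b\end{pmatrix}
\]
have spectrum in $[m',L]$ and satisfy $\Phi_{\Sigma_0\oplus\sigma}(A_+)=\Phi_{\Sigma_0\oplus\sigma}(A_-)\succ0$. Moreover, if $d\ge(2k+1)(N+2)$, some pair with $\cond(\Sigma)=\cond(\Sigma_0)/\rho$ leaves $[1/m',1/m]$ undetermined after $k$ passes.
\end{lemma}

\begin{proof}
For any $x$, block multiplication in \eqref{e:Phi} gives
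\begin{equation}\label{e:blocks}
\Phi_{\Sigma_0\oplus\sigma}(A_\pm)=\begin{pmatrix}\Phi_{\Sigma_0}(M)+E(x)&\pm Kx\\ \pm(Kx)^\top&\sigma h(b)-q(x)\end{pmatrix},
\end{equation}
where
\[
E(x)=\kappa\{xx^\top,\Sigma_0\}-(\lambda+\kappa)\sigma xx^\top,\qquad
q(x)=(\lambda+\kappa)x^\top\Sigma_0x-2\kappa\sigma|x|^2 .
\]
Since $\rho\le1/2$, we have $q(x)\ge\lambda x^\top\Sigma_0x$. By (B1) we can choose $x\ne0$ with $Kx=0$, and we scale it so that $q(x)=\sigma(h(b)-h(m))$. The last diagonal entry in \eqref{e:blocks} becomes $\sigma h(m)$.

Put $s=s_{\min}(\Sigma_0)$ and $w=\Sigma_0^{1/2}x$. Then $\lambda|w|^2\le2\sigma(b-m)$, so $|x|\le r$. By (B3), the spectrum of $A_\pm$ lies in $[m',L]$. Using $|\Sigma_0^{-1/2}x|\le|w|/s$ and $\kappa\le\lambda$, we also get
\[
\|\Sigma_0^{-1/2}E(x)\Sigma_0^{-1/2}\|\le(2\lambda+2\lambda\rho)|w|^2/s\le6\rho(b-m).
\]
By (B2), the matrix \eqref{e:blocks} is positive definite. This proves the first claim.

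For the second claim, let $j=2k+1$ and take $j$ copies of the block:
\[
A=A_+^{\oplus j}\oplus mI_{d-j(N+1)},\qquad
\Sigma=(\Sigma_0\oplus\sigma)^{\oplus j}\oplus\sigma I_{d-j(N+1)},\qquad
2\Gamma=\Phi_\Sigma(A).
\]
Let $\mathcal E_1$ be the span of the last coordinate vectors of the $j$ blocks. Let $\mathcal E_2$ be the span of the final $d-j(N+1)$ coordinate vectors. Both spaces have dimension at least $2k+1$. On $\mathcal E_1\oplus\mathcal E_2$, the matrices $\Sigma$ and $2\Gamma$ act as the scalars $\sigma$ and $\sigma h(m)$.

Given $y_1,\dots,y_k$, choose unit vectors $e_1\in\mathcal E_1$ and $e_2\in\mathcal E_2$ orthogonal to the $2k$ vectors $y_l$ and $Ay_l$. Let $O$ be a rotation of the plane spanned by $e_1$ and $e_2$ that fixes the orthogonal complement, and put $A'=O^\top AO$. Since $O$ commutes with $\Sigma$ and $\Gamma$, we have $A'\in\cH(\Sigma,\Gamma)$. Since $O$ fixes $y_l$ and $Ay_l$, we have $A'y_l=Ay_l$. As the angle runs from $0$ to $\pi/2$, the number $e_2^\top(A')^{-1}e_2$ moves continuously from $1/m$ to $e_1^\top A^{-1}e_1\le1/m'$.
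\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Note that $b_*=L-(1-\theta L)/\kappa\le L$. Fix $b\in(m',b_*)$, and apply Lemma \ref{lem:block} with $N=1$, $\Sigma_0=1$ and a scalar $M=a$. Then
\begin{equation}\label{e:K1}
K=(1+\kappa b-\lambda a)+\rho(1+\kappa a-\lambda b).
\end{equation}
Choose $a$ so that $K=0$, which is possible since $\lambda>\rho\kappa$. As $\rho\to0$, we have $r\to0$ and $a\to a_0=(1+\kappa b)/\lambda$. Here $a_0>b$ because $\theta b<1$, and $a_0<L$ because $b<b_*$. Also $\Phi_1(a)\to h(a_0)>0$. Thus (B2) and (B3) hold for small $\rho$, and $(2k+1)(N+2)=6k+3$.
\end{proof}

The same construction shows that
\begin{equation}\label{e:two}
b_*>m\text{ and }d\ge2\quad\Longrightarrow\quad\text{the correction is not well posed on }\cH .
\end{equation}
Indeed, the two matrices $A_\pm\oplus mI_{d-2}$ solve \eqref{e:main} with $\Sigma=1\oplus\rho I_{d-1}$ and the same $\Gamma\succ0$.

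\begin{proof}[Proof of Theorem \ref{thm:trace}]
Any two members of the class lie in a common $\cH$ with $L=1/\epsilon$, so Proposition \ref{p:stab} gives sufficiency. Now let $\lambda\tau>1$. Since $(1-\mu)^2(1+\mu)<1-\mu+\mu^2$, we have $\lambda>\epsilon$. We can therefore choose $L$ with $1/\lambda<L<\min\{\tau,1/\epsilon\}$, and then $b_*>0$. Take $0<m<m'<b<b_*$ so small that $L+b+(d-2)m<\tau$. The two matrices used for \eqref{e:two} have trace $a+b+(d-2)m<\tau$.
\end{proof}

We also justify the remark after Theorem \ref{thm:trace}. For $d=2$, regard the two diagonal entries and the off-diagonal entry of \eqref{e:blocks} as functions of $(a,b,x)$. By \eqref{e:K1}, their Jacobian determinant at either solution is
\[
2x^2\big(\kappa(\lambda+\kappa)h'(a)+O(\rho)\big).
\]
This is nonzero for small $\rho$, because $h'(a_0)=2(1-\theta a_0)>0$. Both solutions lie in the interior of the class. By the implicit function theorem, both persist under all small changes of $(\Sigma,\Gamma)$.

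\begin{proof}[Proof of Corollary \ref{cor:acc}]
The convergence factor is the largest modulus of a root of
\[
p_a(z)=(z-1)(z-\mu)+\epsilon az,
\]
as $a$ ranges over the eigenvalues of $A$.

(i) By \eqref{e:two} we have $\lambda L-\kappa m\le1$, and hence $\lambda(L-m)\le1$. This means that
\[
\epsilon m\le\frac m{L-m}\cdot\frac{(1-\mu)^2(1+\mu)}{1-\mu+\mu^2}.
\]
Put $u=2\epsilon m/(1-\mu)$. The inequality $4(1+\mu)\le9(1-\mu+\mu^2)$ and $L\ge10m$ give $u\le(1-\mu)/2$. The inequality $1-\mu+\mu^2\ge3/4$ gives $u\le\frac83m/(L-m)\le3m/L$. Now $p_m(1)>0$, while $p_m(1-u)\le-u(1-\mu)/2+\epsilon m=0$. So $p_m$ has a root in $[1-u,1)$.

(ii) For $a\in[m,L]$ we have $(1-\sqrt\mu)^2\le\epsilon a\le(1+\sqrt\mu)^2$, so both roots of $p_a$ have modulus $\sqrt\mu$. At $\epsilon=1/L$, formula \eqref{e:const} gives $b_*=L-L(1-\mu)^2$. Since $1-\mu<2\sqrt{m/L}$, we get $b_*>L-4m>m$. Apply Theorem \ref{thm:loss} with $m'=L-4m$.
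\end{proof}

\section{Proof of Theorem \ref{thm:dim}}\label{app:C}

We must satisfy (B1) with a matrix $M$ whose eigenvalues may all be far below $1/\lambda$. After conjugation by $\Sigma_0^{1/2}$, a symmetric matrix can become almost triangular. A triangular Toeplitz matrix can have approximate eigenvalues far from its spectrum \cite{reichel}, and we use such an approximate eigenvalue in place of the scalar $a$ in \eqref{e:K1}. The main constraint is that the noise matrix must remain positive definite.

Put $\alpha=\kappa/\lambda=\mu/(1-\mu+\mu^2)$, so that $\alpha\in[\mu_0,1]$. For a real square matrix $B$, define
\[
\cG(B)=B+B^\top+\alpha\big(B^2+(B^\top)^2\big)-(1+\alpha)BB^\top,\qquad
J(B)=I+\alpha B^\top-(1+\alpha)B .
\]
We will use the identity
\begin{equation}\label{e:scale}
\cG(sB)=s^2\cG(B)+(s-s^2)(B+B^\top).
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi(z)=\frac13\sum_{j=0}^2(1+100^jz)^{-1}$ satisfies
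\[
0\le\operatorname{Re}\psi(z)\le1,\qquad(\operatorname{Im}\psi(z))^2\le\tfrac38\operatorname{Re}\psi(z)\qquad\text{whenever }\operatorname{Re}z\ge0 .
\]
\end{lemma}

\begin{proof}
The first claim holds for each of the three terms. The function $(\operatorname{Im}\psi)^2-\frac38\operatorname{Re}\psi$ is subharmonic in the right half-plane and tends to zero at infinity. By the maximum principle and conjugate symmetry, it suffices to consider $z=i\omega$ with $\omega\ge0$. There,
\[
\operatorname{Re}\psi\ge\frac1{3(1+\omega^2)},\qquad
3|\operatorname{Im}\psi|=\sum_{j=0}^2\frac{100^j\omega}{1+(100^j\omega)^2}.
\]
We claim that the sum is at most $1.02(1+\omega^2)^{-1/2}$. If $\omega\ge1$, its first term is at most $(1+\omega^2)^{-1/2}$ and the other two add up to at most $0.0101/\omega$, which suffices. If $\omega\le1$, at most one of the numbers $100^j\omega$ lies in $(0.1,10)$, so the sum is at most $0.5+0.1+0.1<2^{-1/2}$. The lemma follows because $1.02^2/3<3/8$.
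\end{proof}

\begin{lemma}\label{lem:tri}
There are constants $C_1,c_1>0$, depending only on $\mu_0$, such that for every $N\ge12$ there is a lower triangular $N\times N$ matrix $B$ with the following properties:
\begin{enumerate}
\item[(a)] $\|B\|\le2$, and $|B_{ij}|\le C_1/N$ for all $i,j$;
\item[(b)] $\cG(sB)\succeq0$ for all $s\in[0,1]$;
\item[(c)] $\det(J(B)+E)<0$ for every real matrix $E$ with $\|E\|\le c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants. We will choose a small $\zeta>0$ and then a large $\ell$, both depending only on $\mu_0$.

\emph{Step 1: a Toeplitz matrix.} Let $Z$ be the $N\times N$ matrix with ones on the subdiagonal and zeros elsewhere. Set
\[
D=\frac N\ell(I-Z),\qquad Q_j=(I+100^jD)^{-1},\qquad P=\psi(D)=\tfrac13(Q_0+Q_1+Q_2).
\]
Expanding $Q_j$ in powers of $Z$ shows that $P$ is lower triangular with entries in $[0,\ell/N]$. Since $D+D^\top\succeq0$, both $|Q_jx|^2$ and $|Q_j^\top x|^2$ are at most $x^\top Q_jx$. It follows that $\|Q_j\|\le1$, that $\|P\|\le1$, and that
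\begin{equation}\label{e:energy}
\max\big\{|Px|^2,\ |P^\top x|^2,\ \tfrac13|Q_0x|^2\big\}\le x^\top Px .
\end{equation}

For a bounded function $g$ on the unit circle, let $\mathcal T(g)$ be its $N\times N$ Toeplitz matrix, that is, the compression of multiplication by $g$ to the span of $1,z,\dots,z^{N-1}$. Put $\varphi(z)=\psi(N(1-z)/\ell)$. This function is analytic near the closed unit disc, so $P=\mathcal T(\varphi)$ and $P^2=\mathcal T(\varphi^2)$. Also $P^\top=\mathcal T(\bar\varphi)$ is a compression, so $PP^\top\preceq\mathcal T(|\varphi|^2)$. Write $\varphi=u+iv$ on the circle. By Lemma \ref{lem:psi},
\[
2\operatorname{Re}(\varphi+\alpha\varphi^2)-(1+\alpha)|\varphi|^2=2u-(1-\alpha)u^2-(1+3\alpha)v^2\ge\frac{5-\alpha}8\,u\ge\frac u2 .
\]
Therefore
\begin{equation}\label{e:GP}
x^\top\cG(P)x\ge\tfrac12x^\top Px .
\end{equation}

\emph{Step 2: three approximate eigenvectors.} Let $n_0=\lfloor N/6\rfloor$. For $l=1,2,3$, let $v_l$ be the unit vector whose $i$-th entry is proportional to $\max\{0,\,n_0-|i-(2l-1)n_0|\}$. The supports of these vectors are disjoint and in increasing order. Their entries are at most $C/\sqrt N$, and $|Dv_l|,|D^\top v_l|\le C/\ell$. Since $Q_j-I=-100^jQ_jD$, and likewise for the transposes,
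\begin{equation}\label{e:approx}
|(P-I)v_l|+|(P^\top-I)v_l|\le C/\ell .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of $v_1,v_2,v_3$. Take $\ell$ large enough that $|D^\top v_l|\le1$. Then $v_l^\top x=((I+D^\top)v_l)^\top Q_0x$ and \eqref{e:energy} give
\begin{equation}\label{e:Pi}
|\Pi x|^2\le36\,x^\top Px .
\end{equation}
Define
\[
T=v_2v_1^\top+v_3v_2^\top-v_3v_1^\top,\qquad B=(1-\zeta^2)P+\zeta T .
\]
The matrix $T$ is strictly lower triangular, its entries are at most $C/N$ in absolute value, $\|T\|\le2$ and $T=\Pi T\Pi$. So (a) holds for $\zeta\le1/2$, with $C_1=\ell+C$.

\emph{Step 3: positivity.} By \eqref{e:scale} and \eqref{e:GP}, $x^\top\cG((1-\zeta^2)P)x\ge\frac12(1-\zeta^2)^2x^\top Px$. The difference $x^\top\cG(B)x-x^\top\cG((1-\zeta^2)P)x$ is a sum of inner products between the vectors $\Pi x$, $Tx$, $T^\top x$, $Px$ and $P^\top x$, with coefficients at most $C\zeta$ in absolute value. By \eqref{e:energy} and \eqref{e:Pi}, its absolute value is at most $C\zeta\,x^\top Px$. Similarly, $x^\top Bx\ge(1-\zeta^2-C\zeta)x^\top Px$. For $\zeta$ below an absolute constant, we conclude that $\cG(B)\succeq0$ and $B+B^\top\succeq0$. Now (b) follows from \eqref{e:scale}.

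\emph{Step 4: the determinant.} Put $\Pi^\perp=I-\Pi$ and $B_0=(1-\zeta^2)(\Pi+\Pi^\perp P\Pi^\perp)+\zeta T$. We have
\[
P-\Pi-\Pi^\perp P\Pi^\perp=(P-I)\Pi+\Pi(P-I)\Pi^\perp ,
\]
so \eqref{e:approx} gives $\|J(B)-J(B_0)\|\le C/\ell$. The matrix $J(B_0)$ is block diagonal with respect to $\Pi$ and $\Pi^\perp$.

On the range of $\Pi^\perp$, the symmetric part of $J(B_0)$ is at least $\zeta^2I$, because $\|P\|\le1$. This block therefore has positive determinant, and its singular values are at least $\zeta^2$.

On the range of $\Pi$, in the basis $v_1,v_2,v_3$, the block is $\zeta(\zeta I+W)$, where
\[
W=\begin{pmatrix}0&\alpha&-\alpha\\-(1+\alpha)&0&\alpha\\1+\alpha&-(1+\alpha)&0\end{pmatrix},\qquad\det W=-\alpha(1+\alpha)\le-\mu_0 .
\]
The entries of $W$ are bounded. So if $\zeta$ is small in terms of $\mu_0$, then $\zeta I+W$ has negative determinant and its singular values are at least $\zeta$. Fix such a $\zeta$ that also satisfies Steps 2 and 3.

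Thus $\det J(B_0)<0$, and all singular values of $J(B_0)$ are at least $\zeta^2$. The sign of the determinant cannot change under a real perturbation of norm less than $\zeta^2$. Choose $\ell$ so that $\|J(B)-J(B_0)\|\le\zeta^2/3$. Then (c) holds with $c_1=\zeta^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Take $C_0\ge12$ and let $B$ be as in Lemma \ref{lem:tri}. Below, $C_2$ denotes constants depending only on $\mu_0$. Let $\Sigma_0=\diag(4^{-1},\dots,4^{-N})$, and let $M_0$ be the symmetric matrix with entries $2^{j-i}B_{ij}$ for $i\ge j$. The matrix
\[
\tilde B=\Sigma_0^{-1/2}M_0\Sigma_0^{1/2}
\]
agrees with $B$ on and below the diagonal, and has entries $4^{i-j}B_{ji}$ for $i<j$. Bounding row and column sums with (a), we find
\begin{equation}\label{e:sym}
\|M_0\|\le3C_1/N,\qquad\|\tilde B-B\|\le C_1/N .
\end{equation}
We apply Lemma \ref{lem:block} with
\[
m'=\frac{m+L}2,\qquad b=m+\tfrac34(L-m),\qquad\rho=\frac1N,\qquad M=bI+\frac{cs}\lambda M_0,
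\]
where $c=1-\theta b\in(0,1]$ and $s\in[0,1]$ is still to be chosen.

\emph{Condition (B1).} Since $1+2\kappa b-(\lambda+\kappa)b=c$, we have
\[
c^{-1}\Sigma_0^{-1/2}K\Sigma_0^{-1/2}=(I+\sigma\Sigma_0^{-1})(I+\alpha s\tilde B^\top)-(1+\alpha)s\tilde B,
\]
and $\|\sigma\Sigma_0^{-1}\|=1/N$. At $s=0$ the right side is positive definite. At $s=1$, by \eqref{e:sym}, it differs from $J(B)$ by at most $C_2/N$ in norm. If $C_0$ is large, its determinant is then negative by (c). We fix $s\in(0,1)$ at which $\det K=0$.

\emph{Condition (B2).} For every symmetric $Y$, the first form of \eqref{e:Phi} gives
\[
\Phi_{\Sigma_0}(bI+cY)=h(b)\Sigma_0+c^2\Phi_{\Sigma_0}(Y).
\]
Take $Y=sM_0/\lambda$. By (a), (b) and \eqref{e:sym},
\[
\Sigma_0^{-1/2}\Phi_{\Sigma_0}(M)\Sigma_0^{-1/2}=h(b)I+\frac{c^2}\lambda\cG(s\tilde B)\succeq\Big(b-\frac{C_2}{\lambda N}\Big)I .
\]
The choice of $N$ gives $1/(\lambda N)\le(L-m)/C_0$. For large $C_0$ the right side is thus at least $\frac58(L-m)I$. On the other hand, $6\rho(b-m)\le\frac38(L-m)$, because $N\ge12$.

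\emph{Condition (B3).} For large $C_0$,
\[
\|M-bI\|\le\frac{3C_1}{\lambda N}\le\frac{L-m}8,\qquad r^2\le\frac{2(L-m)}{\lambda N}\le\frac{(L-m)^2}{64}.
\]
The interval $[m',L]$ has center $b$ and half-length $(L-m)/4$, so (B3) holds.

Finally, $\cond(\Sigma_0)/\rho=N4^{N-1}\le8^N$, and Lemma \ref{lem:block} gives the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{baek} Baek, Y., Agazzi, A., Medeiros, F.A., Berchuck, S.: Scalable and calibrated sampling for Bayesian generalized linear mixed model via stochastic gradient Markov chain Monte Carlo. arXiv:2403.03007.

\bibitem{mirror} Baek, Y., Berchuck, S.I.: Safe, scalable, and accurate Bayes posterior sampling for large-data generalized linear mixed models. arXiv:2604.26029 (2026).

\bibitem{belomestny} Belomestny, D., Naumov, A., Samsonov, S.: Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155 (2026).

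\bibitem{brosse} Brosse, N., Durmus, A., Moulines, E.: The promises and pitfalls of stochastic gradient Langevin dynamics. In: Advances in Neural Information Processing Systems (2018).

\bibitem{chatterji} Chatterji, N.S., Bartlett, P.L., Long, P.M.: Oracle lower bounds for stochastic gradient sampling algorithms. arXiv:2002.00291 (2020).

\bibitem{chen} Chen, T., Fox, E., Guestrin, C.: Stochastic gradient Hamiltonian Monte Carlo. In: International Conference on Machine Learning (2014).

\bibitem{dettling} Dettling, P., Homs, R., Am\'endola, C., Drton, M., Hansen, N.R.: Identifiability in continuous Lyapunov models. SIAM Journal on Matrix Analysis and Applications 44 (2023).

\bibitem{gitman} Gitman, I., Lang, H., Zhang, P., Xiao, L.: Understanding the role of momentum in stochastic gradient methods. In: Advances in Neural Information Processing Systems (2019).

\bibitem{johndrow} Johndrow, J.E., Pillai, N.S., Smith, A.: No free lunch for approximate MCMC. arXiv:2010.12514 (2020).

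\bibitem{liu} Liu, K., Ziyin, L., Ueda, M.: Noise and fluctuation of finite learning rate stochastic gradient descent. In: International Conference on Machine Learning (2021).

\bibitem{mandt} Mandt, S., Hoffman, M.D., Blei, D.M.: Stochastic gradient descent as approximate Bayesian inference. Journal of Machine Learning Research 18 (2017).

\bibitem{polyak} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Computational Mathematics and Mathematical Physics 4 (1964).

\bibitem{reichel} Reichel, L., Trefethen, L.N.: Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. Linear Algebra and its Applications 162--164 (1992).

\bibitem{varando} Varando, G., Hansen, N.R.: Graphical continuous Lyapunov models. In: Conference on Uncertainty in Artificial Intelligence (2020).

\bibitem{welling} Welling, M., Teh, Y.W.: Bayesian learning via stochastic gradient Langevin dynamics. In: International Conference on Machine Learning (2011).

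\bibitem{yaida} Yaida, S.: Fluctuation-dissipation relations for stochastic gradient descent. In: International Conference on Learning Representations (2019).

\bibitem{zhao} Zhao, Y., Baek, Y., Medeiros, F.A., Berchuck, S., Engelhard, M.M.: Integrating neural encoders in Bayesian generalized linear mixed models for multimodal data. arXiv:2607.04647 (2026).

\end{thebibliography}

\end{document}
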